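# Solution Sets of Closed, Proper, Strongly K-Convex Set-Valued Problems with m Criteria Are Exactly the Lipschitz Images of ℝ^{m−1}

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the solution sets of set-valued optimization problems whose objective is relaxed $K$-preinvex with a positive constant. The decision space is an arbitrary Banach space, and $\mathbb R^m$, $m\ge2$, is ordered by a closed, convex, pointed and solid cone $K$. We assume that the epigraph is closed, that the upper image is neither empty nor $\mathbb R^m$, and that the kernel satisfies $\|\eta(x,x')\|\ge\|x-x'\|$. A set is the weakly efficient solution set of such a problem if and only if it is a Lipschitz image of $\mathbb R^{m-1}$, and every such set already occurs for $\eta(x,x')=x-x'$. We bound the $(m-1)$-dimensional measure of the solution set by a curvature integral of the efficient frontier. The bound is best possible for every $C^2$ frontier in Hilbert spaces of dimension at least $m$. We also characterize the frontiers that guarantee a scalarized solution. For two criteria, they are those whose curvature vanishes almost everywhere.

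*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 26B25, 49J53, 28A75

*Keywords.* Set-valued optimization, relaxed $K$-preinvexity, weakly efficient solution, scalarized solution, rectifiability, Kantorovich distance

## 1. Introduction

An optimization problem with several criteria usually has many solutions, and the shape of the set that they form is a basic question of the theory. Peleg [15] and Naccache [11] studied contractibility and connectedness of efficient sets under convexity, and Smale [17] initiated their study by differential topology. For $m$ smooth strongly convex objectives on $\mathbb R^n$, Hamada et al. [7] proved that the Pareto set is a smooth image of the $(m-1)$-simplex, and is diffeomorphic to it under a rank condition. Mizota, Hamada and Ichiki [10] obtained a continuous parametrization without differentiability.

For set-valued objectives, solutions are often described one at a time by variational inequalities; see, e.g., [4]. Oveisiha and Aghabagloo [13] introduced relaxed $K$-preinvex maps, which for a positive constant are a set-valued counterpart of strongly convex functions. They related scalarized solutions, that is, common minimizers of all linear scalarizations, to a generalized Minty inequality. They also sought conditions for its solution set to be nonempty and compact. This leads to two questions. Which sets are solution sets of these problems? When does a scalarized solution exist? Strong convexity and coercivity do not settle the second question, as Example 4.6 shows.

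In this paper we answer the first question for finitely many criteria, and we determine when the efficient frontier alone gives a positive answer to the second. We work with relaxed $K$-preinvex maps into $\mathbb R^m$ that have a constant $\alpha>0$, a closed epigraph, a nontrivial upper image and a kernel with $\|\eta(x,x')\|\ge\|x-x'\|$. Our main result, Theorem 3.5, says that in every Banach space the weakly efficient solution sets of these maps are exactly the Lipschitz images of $\mathbb R^{m-1}$. If the upper image is required to be a bounded set plus $K$, they are exactly the Lipschitz images of $[0,1]^{m-1}$. For two criteria, the latter are the continua of finite length. So the simplex picture of the single-valued theory fails for set-valued maps, and is replaced by a purely metric description.

The necessity of the condition comes from Minty's parametrization of monotone graphs [9]. The harder part is to realize a given set in an arbitrary Banach space, because a continuous strongly convex function on the whole space can exist only if the space is superreflexive [2]. We construct instead a function of probability measures on $\mathbb R^{m-1}$ that is strongly concave for the Kantorovich distance and is bounded by a multiple of the variance.

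Section 2 fixes the setting and recalls the results that we use. Section 3 proves the characterization of solution sets. Section 4 relates the size of the solution set, and the existence of scalarized solutions, to the curvature of the frontier. Section 5 contains the conclusions.

## 2. Preliminaries

Let $X\neq\{0\}$ be a real Banach space, $Y=\mathbb R^m$ with $m\ge2$, and $d=m-1$. Let $K\subset Y$ be a closed, convex and pointed cone, fix $e\in\operatorname{int}K$, and let $K^+$ be the positive polar cone. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The Hausdorff measure $\mathcal H^d$ is normalized to agree with Lebesgue measure on $\mathbb R^d$.

For $F:X\rightrightarrows Y$ we consider the problem
$$\min F(x),\qquad x\in X. \tag{1}$$
Constraints are included by allowing empty values. The epigraph of $F$ is $\operatorname{epi}F=\{(x,y):y\in F(x)+K\}$, and its *upper image* is $P=F(X)+K$.

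**Definition 2.1.** [13] The map $F$ is *relaxed $K$-preinvex* with respect to $\eta:X\times X\to X$, with constant $\alpha$, if for all $x_1,x_2\in\operatorname{dom}F$ and $\lambda\in[0,1]$,
$$\lambda F(x_1)+(1-\lambda)F(x_2)-\alpha\lambda(1-\lambda)\|\eta(x_1,x_2)\|^2e\subset F(x_2+\lambda\eta(x_1,x_2))+K .$$
When $\alpha>0$ and $\eta(x_1,x_2)=x_1-x_2$, we call $F$ *strongly $K$-convex*.

**Definition 2.2.** Let $\alpha>0$. We call $F$ *$\alpha$-admissible* if

(i) $F$ is closed, in the sense that $\operatorname{epi}F$ is closed;

(ii) $F$ is proper, in the sense that $\emptyset\ne P\ne Y$;

(iii) $F$ is relaxed $K$-preinvex with constant $\alpha$ for some $\eta$ with $\|\eta(x_1,x_2)\|\ge\|x_1-x_2\|$.

We call problem (1) *bounded* if $P=P_0+K$ for some bounded set $P_0$.

The only consequence of (iii) that we need is
$$\lambda y_1+(1-\lambda)y_2-\alpha\lambda(1-\lambda)\|x_1-x_2\|^2e\in P\quad\text{for } y_i\in F(x_i)+K,\ \lambda\in[0,1]. \tag{2}$$

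**Definition 2.3.** (i) A point $\bar x$ is a *weakly efficient solution* of (1) if some $\bar y\in F(\bar x)$ lies outside $F(X)+\operatorname{int}K$. The set of these points is the *solution set* $S(F)$.

(ii) A point $\bar x\in\operatorname{dom}F$ is a *scalarized solution* if it minimizes the marginal function $f_{y^*}(x)=\inf\{y^*(y):y\in F(x)\}$ for every $y^*\in K^+\setminus\{0\}$.

Part (ii) agrees with [13, Definition 4.1] when the infima are attained, as is assumed there. We do not require attainment. If $F$ is not proper, then $S(F)=\emptyset$.

We choose linear coordinates $y=(u,t)\in\mathbb R^d\times\mathbb R$ such that $e=(0,1)$ and $t>0$ on $K\setminus\{0\}$. Then $K$ is the epigraph of a finite sublinear function $\sigma$ that is positive off the origin. After rescaling $u$, we have $\sigma(u)\ge|u|$. The compact convex set $Q=\partial\sigma(0)$ then contains the unit ball, and $(u,t)\mapsto t-\langle p,u\rangle$ belongs to $K^+$ exactly when $p\in Q$.

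**Definition 2.4.** A *frontier function* is a convex function $v:\mathbb R^d\to\mathbb R$ all of whose subgradients lie in $Q$. Equivalently, $v$ is finite and convex, and $\operatorname{epi}v+K=\operatorname{epi}v$. Its *gap* is
$$\Delta(u,u')=v(u)-v(u')-v'(u';u-u')=\min_{p'\in\partial v(u')}\big[v(u)-v(u')-\langle p',u-u'\rangle\big].$$

If $\psi:[0,\ell]\to\mathbb R$ is the restriction of $v$ to the segment from $u'$ to $u$, parametrized affinely, then
$$\Delta(u,u')=\int_{]0,\ell[}(\ell-s)\,d\psi'(s). \tag{3}$$

We use the following classical results of Minty, Moreau, Alexandrov and Mignot.

**Theorem 2.5.** (see [9, 16]) *Let $v:\mathbb R^d\to\mathbb R$ be convex.*

(i) *For each $w\in\mathbb R^d$ there is a unique $\pi(w)$ with $w-\pi(w)\in\partial v(\pi(w))$. The map $\pi$ is onto and $1$-Lipschitz. For almost every $w$, its derivative $A$ is symmetric and satisfies $0\le A\le I$.*

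(ii) *For almost every $u$, the function $v$ is differentiable at $u$, and there is a positive semidefinite matrix $\nabla^2v(u)$ such that $p=\nabla v(u)+\nabla^2v(u)h+o(|h|)$ as $h\to0$, uniformly for $p\in\partial v(u+h)$.*

**Theorem 2.6.** [8] *Let $\Gamma:\mathbb R^d\to X$ be Lipschitz. For almost every $w$, the limit*
$$N_w(h)=\lim_{s\to0}\|\Gamma(w+sh)-\Gamma(w)\|/|s|$$
*exists for all $h$ and defines a seminorm. Moreover,*
$$\mathcal H^d(\Gamma(\mathbb R^d))\le\int_{\mathbb R^d}\frac{|\{h:|h|\le1\}|}{|\{h:N_w(h)\le1\}|}\,dw .$$

## 3. Solution Sets of Relaxed K-Preinvex Set-Valued Maps

We first show that each point of the frontier is produced by exactly one decision. The map $\gamma$ below is the solution map of the Pascoletti–Serafini scalarization [14] in the direction $e$.

**Lemma 3.1.** *Let $F$ be $\alpha$-admissible. Then $P=\operatorname{epi}v$ for a frontier function $v$. For each $u\in\mathbb R^d$ there is exactly one $\gamma(u)\in X$ with $(u,v(u))\in F(\gamma(u))+K$. Moreover, $S(F)=\gamma(\mathbb R^d)$ and*
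$$\alpha\|\gamma(u)-\gamma(u')\|^2\le\Delta(u,u')\qquad\text{for all }u,u'\in\mathbb R^d. \tag{4}$$

*Proof.* Since $P+K=P$, relation (2) shows that $P$ is convex. Put $v(u)=\inf\{t:(u,t)\in P\}$. Then $v(u)\le v(u')+\sigma(u-u')$ for all $u,u'$. As $F$ is proper, $v$ is finite, and so it is a frontier function.

Fix $u$ and choose $x_n$ and $t_n\to v(u)$ with $(u,t_n)\in F(x_n)+K$. By (2),
$$\frac\alpha4\|x_n-x_k\|^2\le\frac{t_n+t_k}2-v(u).$$
Thus $(x_n)$ converges to some $x$, and closedness gives $(u,v(u))\in F(x)+K$. The same inequality shows that $x$ is unique. In particular, $P=\operatorname{epi}v$.

It follows that $F(X)+\operatorname{int}K=P+\operatorname{int}K=\operatorname{int}P$. Hence $x\in S(F)$ if and only if $F(x)$ meets the graph of $v$. Since $\operatorname{int}P+K\subset\operatorname{int}P$, this holds if and only if $F(x)+K$ meets that graph. Therefore $S(F)=\gamma(\mathbb R^d)$.

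Finally, (2) applied to $(u,v(u))$ and $(u',v(u'))$ gives
$$\alpha(1-\lambda)\|\gamma(u)-\gamma(u')\|^2\le v(u)-v(u')-\frac{v(u'+\lambda(u-u'))-v(u')}{\lambda}.$$
Letting $\lambda\downarrow0$ proves (4). □

We call $v$ the frontier function of $F$, and $\gamma$ its *decision map*. Since $v$ is Lipschitz, (4) makes $\gamma$ Hölder continuous with exponent $1/2$. A change of parameter improves the exponent to $1$.

**Theorem 3.2.** *Let $F$ be $\alpha$-admissible, and let $\pi$ be associated with its frontier function by Theorem 2.5. Then $\Gamma=\gamma\circ\pi$ is Lipschitz with constant $(8\alpha)^{-1/2}$ and maps $\mathbb R^d$ onto $S(F)$. If the problem is bounded, then $\Gamma$ maps some compact cube onto $S(F)$.*

*Proof.* Write $w=u+p$ and $w'=u'+p'$, where $u=\pi(w)$ and $u'=\pi(w')$. Adding (4) for the two orders of $u,u'$, we obtain
$$2\alpha\|\Gamma(w)-\Gamma(w')\|^2\le\langle p-p',u-u'\rangle\le\tfrac14|w-w'|^2. \tag{5}$$
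Since $\pi$ is onto, $\Gamma(\mathbb R^d)=S(F)$.

Now suppose that $P=P_0+K$ with $P_0$ bounded, and put $U=\{u:(u,v(u))\in P_0\}$. Every point $(u,v(u))$ has the form $y_0+k$ with $y_0\in P_0$ and $k\in K$. The point $y_0$ is not interior to $P$, so $y_0=(u_0,v(u_0))$ with $u_0\in U$. Then $(u,v(u))\in F(\gamma(u_0))+K$, and uniqueness gives $\gamma(u)=\gamma(u_0)$. Thus $S(F)=\gamma(U)$, and any compact cube containing $U+Q$ has the required property. □

For the converse, let $\mathcal M$ be the set of finitely supported probability measures on $\mathbb R^d$. For $\mu,\nu\in\mathcal M$ put
$$W(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): f:\mathbb R^d\to\mathbb R\text{ is $1$-Lipschitz}\Big\},\qquad \operatorname{Var}\mu=\min_{c\in\mathbb R^d}\int|z-c|^2d\mu .$$

The next lemma is the main step. Its proof uses a decomposition into dyadic shells and cubes, as in [5], and weighted conditional entropies, which were used as regularizers on trees in [3]. We need one further term, $\Phi$, to control the exchange of mass between shells without losing a logarithm in the variance bound.

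**Lemma 3.3.** *There are a constant $C_d$ and a function $\Psi:\mathcal M\to\mathbb R$ such that $0\le\Psi(\mu)\le C_d\operatorname{Var}\mu$ and*
$$\Psi(\lambda\mu+(1-\lambda)\nu)\ge\lambda\Psi(\mu)+(1-\lambda)\Psi(\nu)+\lambda(1-\lambda)W(\mu,\nu)^2 \tag{6}$$
*for all $\mu,\nu\in\mathcal M$ and $\lambda\in[0,1]$.*

*Proof.* The shells
$$A_k=[-2^{k+1},2^{k+1}[^d\ \setminus\ [-2^k,2^k[^d,\qquad k\in\mathbb Z,$$
partition $\mathbb R^d\setminus\{0\}$. For $j\ge0$, let $\mathcal D_{k,j}$ be the partition of $A_k$ into half-open dyadic cubes of side $2^{k-j}$. It has at most $2^{d(j+2)}$ members. We proceed in four steps.

(i) *A bound for $W$.* Fix $\mu,\nu\in\mathcal M$, and put $h=\mu-\nu$ and
$$n_j=\sum_k2^k\sum_{J\in\mathcal D_{k,j}}|h(J)| .$$
Let $f$ be $1$-Lipschitz; we may assume that $f(0)=0$. Define $f_j(0)=0$, and on each $J\in\mathcal D_{k,j}$ let $f_j$ equal the value of $f$ at the centre of $J$. Put $f_{-1}=0$. Then $f_j\to f$ pointwise. On each $J\in\mathcal D_{k,j}$, the function $f_j-f_{j-1}$ is constant, with absolute value at most $2\sqrt d\,2^{k-j}$. Summing over $j$ and using the Cauchy–Schwarz inequality, we get
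$$W(\mu,\nu)^2\le4d\Big(\sum_{j\ge0}2^{-j}n_j\Big)^2\le8d\sum_{j\ge0}2^{-j}n_j^2. \tag{7}$$

(ii) *Auxiliary functions.* The function $b(a,a')=\frac{16}3a^{1/4}(a')^{3/4}-aa'$ is nonnegative on $[0,1]^2$. For $\rho\in\mathcal M$, write $a_k=\rho(A_k)$ and define
$$\Phi(\rho)=\sum_{k\le l}2^{k+l}\,b(a_k,a_l),\qquad \Phi_j(\rho)=\sum_k4^k\sum_{J\in\mathcal D_{k,j}}\rho(J)\log\frac{a_k}{\rho(J)} .$$
Terms with zero mass are omitted, so these are finite sums of nonnegative terms. Put $M=\sum_k4^ka_k$, and note that $M\le\int|z|^2d\rho$. We have
$$2^{k+l}a_k^{1/4}a_l^{3/4}=2^{-(l-k)/2}(4^ka_k)^{1/4}(4^la_l)^{3/4}.$$
Apply Hölder's inequality for each fixed value of $l-k$. For $\Phi_j$, use that a probability vector with $N$ entries has entropy at most $\log N$. This gives
$$\Phi(\rho)\le\frac{16}{3(1-2^{-1/2})}M\le19M,\qquad \Phi_j(\rho)\le d(j+2)M. \tag{8}$$

(iii) *Concavity.* Take $\rho=\nu+sh$ with $0<s<1$, and let primes denote derivatives in $s$. A set of $\rho$-measure zero is null for both $\mu$ and $\nu$, and can be omitted. Put $g_k=h(A_k)/a_k$. Since $a_k^{1/4}a_l^{3/4}\ge a_ka_l$,
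$$\begin{aligned}-b(a_k,a_l)''&=a_k^{1/4}a_l^{3/4}(g_k-g_l)^2+2a_ka_lg_kg_l\\&\ge a_ka_l(g_k^2+g_l^2)\ \ge\ 2|h(A_k)|\,|h(A_l)| .\end{aligned}$$
Consequently,
$$-\Phi''\ge\Big(\sum_k2^k|h(A_k)|\Big)^2 .$$
Direct differentiation, followed by the Cauchy–Schwarz inequality with $\sum_{k,J}\rho(J)\le1$, also gives
$$-\Phi_j''=\sum_k4^k\sum_{J\in\mathcal D_{k,j}}\frac{(h(J)-g_k\rho(J))^2}{\rho(J)}\ge\Big(\sum_k2^k\sum_{J\in\mathcal D_{k,j}}|h(J)-g_k\rho(J)|\Big)^2 .$$
Since $\sum_{J\in\mathcal D_{k,j}}|g_k|\rho(J)=|h(A_k)|$, the triangle inequality yields $n_j\le(-\Phi'')^{1/2}+(-\Phi_j'')^{1/2}$. Hence $-(\Phi+\Phi_j)''\ge n_j^2/2$. These functions are continuous for $s\in[0,1]$, so
$$(\Phi+\Phi_j)(\lambda\mu+(1-\lambda)\nu)\ge\lambda(\Phi+\Phi_j)(\mu)+(1-\lambda)(\Phi+\Phi_j)(\nu)+\tfrac14\lambda(1-\lambda)n_j^2. \tag{9}$$

(iv) *Conclusion.* Put $\Psi_0=32d\sum_{j\ge0}2^{-j}(\Phi+\Phi_j)$. By (7) and (9), $\Psi_0$ satisfies (6). By (8),
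$$0\le\Psi_0(\mu)\le C_d\int|z|^2d\mu,\qquad C_d=64d(3d+19).$$
Let $\Psi(\mu)$ be the infimum of $\Psi_0$ over all translates of $\mu$. Then $0\le\Psi\le C_d\operatorname{Var}$. The distance $W$ is translation invariant, and (6) is preserved under infima. Hence $\Psi$ satisfies (6). □

**Theorem 3.4.** *Let $\alpha>0$ and let $S\subset X$ be a Lipschitz image of $\mathbb R^d$. Then $S=S(F)$ for a closed, proper, strongly $K$-convex map $F$ with constant $\alpha$. If $S$ is a Lipschitz image of $[0,1]^d$, the problem can be chosen bounded.*

*Proof.* Define
$$v(u)=|u|-2\sqrt{1+|u|},\qquad \Theta(u)=(1+|u|)^{-3/4}u .$$
The radial profile $\omega$ of $v$ satisfies $\omega'(r)=1-(1+r)^{-1/2}\in[0,1[$ and $\omega'(r)/r\ge\omega''(r)=\frac12(1+r)^{-3/2}$. Thus $v$ is a $C^2$ frontier function with $\nabla^2v(u)\ge\frac12(1+|u|)^{-3/2}I$.

Let $R$ and $r$ be the larger and the smaller of $|u|$ and $|u'|$. Then $\Delta(u,u')\ge\frac14(1+R)^{-3/2}|u-u'|^2$, while
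$$(1+R)^{3/4}|\Theta(u)-\Theta(u')|\le|u-u'|+r\Big[\Big(\frac{1+R}{1+r}\Big)^{3/4}-1\Big]\le2|u-u'| .$$
Therefore
$$|\Theta(u)-\Theta(u')|^2\le16\,\Delta(u,u'). \tag{10}$$

Write $S=\varphi(\mathbb R^d)$ with $\varphi$ Lipschitz. In the case of a cube, obtain $\varphi$ by composing the given map with the nearest point projection onto the cube. After rescaling its argument, we may assume that $\varphi$ has a Lipschitz constant $L$ with $16\alpha L^2C_d\le1$. The map $\Theta$ is onto, and every bounded set is contained in the image of a ball. Hence $S=\varphi(\Theta(U))$, where $U=\mathbb R^d$ in the first case and $U$ is a large closed ball in the second.

For $\mu\in\mathcal M$ supported in $U$, let $\Theta_\#\mu$ be its image measure, and put
$$x_\mu=\int\varphi\circ\Theta\,d\mu,\qquad u_\mu=\int u\,d\mu,\qquad t_\mu=\int v\,d\mu-\alpha L^2\,\Psi(\Theta_\#\mu).$$
By (10),
$$\operatorname{Var}(\Theta_\#\mu)\le16\int\Delta(u,u_\mu)\,d\mu(u)=16\Big(\int v\,d\mu-v(u_\mu)\Big).$$
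It follows that
$$t_\mu\ge v(u_\mu),\quad\text{with equality for Dirac measures.} \tag{11}$$
Testing with functionals of norm one gives $\|x_\mu-x_\nu\|\le L\,W(\Theta_\#\mu,\Theta_\#\nu)$. So (6) implies
$$t_{\lambda\mu+(1-\lambda)\nu}\le\lambda t_\mu+(1-\lambda)t_\nu-\alpha\lambda(1-\lambda)\|x_\mu-x_\nu\|^2. \tag{12}$$

Let the graph of $F$ be the closure of
$$G=\{(x_\mu,(u_\mu,t_\mu)+k):\ \mu\in\mathcal M,\ \operatorname{supp}\mu\subset U,\ k\in K\}.$$
The set $G$ is stable under addition of $\{0\}\times K$. By (12), it is also stable under the operations
$$\big((x_1,y_1),(x_2,y_2)\big)\mapsto\big(\lambda x_1+(1-\lambda)x_2,\ \lambda y_1+(1-\lambda)y_2-\alpha\lambda(1-\lambda)\|x_1-x_2\|^2e\big).$$
These operations are continuous, so the closure of $G$ has the same properties. Thus $F$ is closed and strongly $K$-convex with constant $\alpha$.

The set $P_U=\{(u,v(u)):u\in U\}+K$ is contained in $\operatorname{epi}v$. It is closed, since it is either $\operatorname{epi}v$ or the sum of a compact set and $K$. By (11), $P_U$ is the upper image of $F$, and
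$$(u,v(u))\in F(\varphi(\Theta(u)))\qquad\text{for }u\in U.$$
So $F$ is proper, and the problem is bounded when $U$ is a ball.

For $u\in U$, the point $(u,v(u))$ lies on the boundary of $P_U$. Hence $\varphi(\Theta(U))\subset S(F)$. Conversely, every boundary point of $P_U$ lies in $F(\varphi(\Theta(u)))+K$ for some $u\in U$. The uniqueness in Lemma 3.1 gives $S(F)\subset\varphi(\Theta(U))$. Therefore $S(F)=S$. □

Theorems 3.2 and 3.4 together give our main result.

**Theorem 3.5.** *Let $X$ be any Banach space, let $K\subset\mathbb R^m$ and $e$ be as in Section 2, and let $\alpha>0$. For $S\subset X$, the following are equivalent:*

(i) *$S=S(F)$ for an $\alpha$-admissible map $F$;*

(ii) *$S=S(F)$ for a closed, proper, strongly $K$-convex map $F$ with constant $\alpha$;*

(iii) *$S$ is a Lipschitz image of $\mathbb R^{m-1}$.*

*The equivalence also holds if the problems in (i) and (ii) are required to be bounded and $\mathbb R^{m-1}$ is replaced by $[0,1]^{m-1}$.*

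In particular, every admissible problem has a weakly efficient solution, and every bounded admissible problem has a compact solution set. Neither reflexivity nor a compactness assumption in $X$ is needed.

**Corollary 3.6.** *For $m=2$, the solution sets of bounded $\alpha$-admissible problems are exactly the nonempty compact connected sets $S\subset X$ with $\mathcal H^1(S)<\infty$.*

*Proof.* By Ważewski's theorem (see [1]), these sets are exactly the Lipschitz images of $[0,1]$. □

**Example 3.7.** With two criteria, a circle, a smooth knot or any connected finite union of segments is a solution set. With $m$ criteria, so is every compact connected smooth submanifold of $\mathbb R^n$ without boundary of dimension at most $m-1$, since it is the image of a cube under its exponential map. On the other hand, no solution set of an admissible problem has Hausdorff dimension greater than $m-1$. The von Koch curve is not such a solution set for any $m$, because it contains no nonconstant rectifiable path.

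## 4. Curvature of the Frontier and Scalarized Solutions

In Section 3 we were free to choose the frontier. We now prescribe it and ask what it implies about the solutions. In Hilbert spaces, (4) is the only restriction. The formula in the proof is analogous to those used for strongly convex interpolation; compare [18].

**Theorem 4.1.** *Let $X$ be a Hilbert space, $v$ a frontier function, $\gamma:\mathbb R^d\to X$ and $\alpha>0$. There is an $\alpha$-admissible map with frontier function $v$ and decision map $\gamma$ if and only if (4) holds. The map can be chosen strongly $K$-convex.*

*Proof.* Necessity is contained in Lemma 3.1. Assume (4), and define
$$g(x,u)=\sup\big\{v(u')+\langle p',u-u'\rangle+\alpha\|x-\gamma(u')\|^2:\ u'\in\mathbb R^d,\ p'\in\partial v(u')\big\}$$
and $F(x)=\{(u,t):t\ge g(x,u)\}$. Since every $p'$ lies in $Q$, we have $F(x)+K=F(x)$. The function $g(x,u)-\alpha\|x\|^2$ is a supremum of continuous affine functions. Hence $F$ is closed and strongly $K$-convex with constant $\alpha$.

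Taking $u'=u$ shows that $g(x,u)\ge v(u)$, and (4) shows that $g(\gamma(u),u)\le v(u)$. So the upper image is $\operatorname{epi}v$ and the decision map is $\gamma$. □

**Remark 4.2.** The domain of the map in Theorem 3.4 may have empty interior. For a bounded set $S$ in a Hilbert space this can be avoided. By (10), Theorem 4.1 applies to $\gamma=\varphi\circ\Theta$ when $16\alpha L^2\le1$. Since $\gamma$ is bounded, $g$ is finite and locally Lipschitz in $x$, uniformly in $u$. The resulting map has solution set $S$ and is locally epi-Lipschitz on all of $X$, in the sense of [13].

For a frontier function $v$, put
$$\mathcal A(v)=\int_{\mathbb R^d}\sqrt{\det\nabla^2v(u)}\,du\in[0,\infty].$$
This quantity is unchanged by linear changes of $u$ and by adding linear functions to $v$. So it depends only on $\operatorname{epi}v$ and $e$. The analogous integral of the square root of the Gauss curvature governs the approximation of smooth convex bodies by polytopes [6].

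**Theorem 4.3.** *Let $X$ be any Banach space, and let $F$ be $\alpha$-admissible with frontier function $v$. Then*
$$\mathcal H^{d}(S(F))\le(2\alpha)^{-d/2}\mathcal A(v). \tag{13}$$

*Proof.* Let $\Gamma=\gamma\circ\pi$, and let $A=A(w)$ be the derivative of $\pi$. The first inequality in (5) gives, for almost every $w$,
$$2\alpha N_w(h)^2\le\langle(I-A)h,Ah\rangle .$$
By Theorem 2.6,
$$\mathcal H^d(S(F))\le(2\alpha)^{-d/2}\int_E\sqrt{\det A\,\det(I-A)}\,dw, \tag{14}$$
where $E$ is the set of points at which $A$ exists and $\det A>0$.

The fibres $\pi^{-1}(u)=u+\partial v(u)$ are convex. If $w\in E$ and $\pi(w')=\pi(w)$, then $A(w)(w'-w)=0$, and so $w'=w$. Thus $\pi$ is injective on $E$. By the Euclidean area formula, the part of $E$ that $\pi$ maps into a given null set is null. Hence Theorem 2.5(ii) applies at $\pi(w)$ for almost every $w\in E$.

At such a point, differentiating $w-\pi(w)\in\partial v(\pi(w))$ gives $I-A=\nabla^2v(\pi(w))A$. The integral in (14) therefore equals
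$$\int_E\sqrt{\det\nabla^2v(\pi(w))}\,\det A\,dw=\int_{\pi(E)}\sqrt{\det\nabla^2v(u)}\,du\le\mathcal A(v).\qquad\square$$

To show that (13) is sharp, we fold the frontier into a small ball while almost preserving its area, in the spirit of Nash's construction [12].

**Theorem 4.4.** *Let $X$ be a Hilbert space of dimension at least $m$, let $v$ be a frontier function of class $C^2$, and let $\alpha>0$. Then*
$$\sup_F\mathcal H^d(S(F))=(2\alpha)^{-d/2}\mathcal A(v),$$
*where $F$ ranges over the closed, strongly $K$-convex maps with constant $\alpha$ and upper image $\operatorname{epi}v$.*

*Proof.* Theorem 4.1 with a constant $\gamma$ shows that such maps exist. By Theorem 4.3, it remains to prove the lower bound when $\mathcal A(v)>0$. Fix $0<a<\mathcal A(v)$ and $0<\varepsilon<1$.

Since $\nabla^2v$ is continuous, there are finitely many disjoint closed cubes $Z_i$, smaller concentric closed cubes $Z_i'$, and positive definite matrices $H_i$ such that
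$$\nabla^2v\ge H_i\ \text{ on }Z_i,\qquad\sum_i\sqrt{\det H_i}\,|Z_i'|>a .$$
Choose Lipschitz functions $\chi_i:\mathbb R^d\to[0,1]$ that equal $1$ on $Z_i'$ and have support in $\operatorname{int}Z_i$. Choose $\xi\in\mathbb R^d$ with rationally independent coordinates. For $s>0$ let
$$\theta_s(z)=\big(\operatorname{dist}(z_1,2s\mathbb Z),\dots,\operatorname{dist}(z_d,2s\mathbb Z)\big).$$
This map is $1$-Lipschitz, and it sends each cell $s(n+[0,1]^d)$, $n\in\mathbb Z^d$, isometrically onto $[0,s]^d$.

Regard $\mathbb R^{d+1}$ as a subspace of $X$. With numbers $c_i\in[0,1]$ to be chosen below, define
$$\gamma(u)=\frac{1-\varepsilon}{\sqrt{2\alpha}}\,\chi_i(u)\,\big(\theta_s(z),\ s(\langle\xi,z\rangle+c_i)\big),\qquad u\in Z_i,\quad z=H_i^{1/2}u,$$
and put $\gamma=0$ outside the cubes. As $s\to0$, we have $\sup\|\gamma\|=O(s)$. On $Z_i$, the Lipschitz constant of $\gamma$ in the variable $z$ is at most $(1-\varepsilon)(2\alpha)^{-1/2}(1+O(s))$. Both estimates are uniform in the $c_i$.

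We check (4) for small $s$. If $u,u'\in Z_i$, then
$$\alpha\|\gamma(u)-\gamma(u')\|^2\le\tfrac12|H_i^{1/2}(u-u')|^2\le\Delta(u,u').$$
Suppose instead that $u,u'$ do not lie in a common cube and that $\gamma(u)\ne\gamma(u')$. Then the segment between them has a piece of length at least $r=\min_i\operatorname{dist}(\operatorname{supp}\chi_i,\partial Z_i)$ inside some $Z_i$. By (3), $\Delta(u,u')\ge\kappa r^2/2$, where $\kappa$ is the least eigenvalue of the matrices $H_i$. This bound is independent of $s$, so (4) again holds for small $s$. Fix such an $s$.

Divide each set $H_i^{1/2}Z_i'$ into its finitely many intersections with the cells. Up to the factor $(1-\varepsilon)(2\alpha)^{-1/2}$, the image of the piece indexed by $(i,n)$ lies in the graph of an affine function on $[0,s]^d$. The value of this function at the centre of $[0,s]^d$ is
$$s^2\big\langle\xi,\ n+(\tfrac12,\dots,\tfrac12)\big\rangle+sc_i .$$
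For fixed $i$ these values are distinct. Choose the $c_i$ so that they are distinct for all pairs $(i,n)$. The graphs then overlap only in $\mathcal H^d$-null sets. A subset of a graph has measure at least that of its projection, so
$$\mathcal H^d(\gamma(\mathbb R^d))\ge(1-\varepsilon)^d(2\alpha)^{-d/2}\sum_i\sqrt{\det H_i}\,|Z_i'|>(1-\varepsilon)^d(2\alpha)^{-d/2}a .$$
By Theorem 4.1, $\gamma(\mathbb R^d)$ is the solution set of a map of the required kind. Let $\varepsilon\to0$ and $a\to\mathcal A(v)$. □

We now turn to scalarized solutions.

**Lemma 4.5.** *Let $F$ be $\alpha$-admissible. A point $\bar x$ is a scalarized solution if and only if $S(F)=\{\bar x\}$. In that case $F(\bar x)+K=P$.*

*Proof.* If $S(F)=\{\bar x\}$, then $\gamma\equiv\bar x$. Hence $P=F(\bar x)+K$, and $\bar x$ minimizes every marginal function.

Conversely, let $\bar x$ be a scalarized solution. Fix $u$ and $p\in\partial v(u)$. The functional $y^*(u',t)=t-\langle p,u'\rangle$ belongs to $K^+$, satisfies $y^*(e)=1$, and attains its minimum over $P$ at $y=(u,v(u))$. Choose $y_n\in F(\bar x)$ with $y^*(y_n)\to y^*(y)$. By (2),
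$$\frac\alpha4\|\bar x-\gamma(u)\|^2\le\frac{y^*(y_n)-y^*(y)}2\to0 .$$
Thus $\gamma\equiv\bar x$. □

**Example 4.6.** Let $X=\mathbb R$, $K=\mathbb R^2_+$, $e=(1,1)$ and $\eta(x_1,x_2)=x_1-x_2$. In the standard coordinates, let $F(x)=\{(x^2,(x-1)^2)\}$. This map is $1$-admissible and $S(F)=[0,1]$, so it has no scalarized solution.

The generalized Minty inequality of [13] has no solution either. For $y^*=(1,0)$ it requires $2x(\bar x-x)+\alpha'(\bar x-x)^2\le0$ for all $x$. Whatever the constant $\alpha'$, letting $x\to\bar x$ from both sides forces $\bar x=0$. For $y^*=(0,1)$ it forces $\bar x=1$.

With the Euclidean norm on $Y$, the hypotheses of [13, Theorem 4.9] hold here for $\alpha=1$ and $M=B=\{0\}$. That theorem therefore needs an additional assumption when there are several criteria. In the KKM step of its proof, the functional $y^*$ may depend on the point $x_i$.

For a frontier function $v$, define the pseudometric
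$$\delta_v(u,u')=\inf\sum_{i=1}^n\sqrt{\min\{\Delta(u_i,u_{i-1}),\Delta(u_{i-1},u_i)\}},$$
where the infimum is over all finite chains $u=u_0,u_1,\dots,u_n=u'$.

**Theorem 4.7.** *Let $X\ne\{0\}$ be any Banach space, $v$ a frontier function and $\alpha>0$. Consider the statements:*

(i) *every $\alpha$-admissible map $F:X\rightrightarrows Y$ with upper image $\operatorname{epi}v$ has a scalarized solution;*

(ii) *$\delta_v\equiv0$;*

(iii) *$\nabla^2v=0$ almost everywhere.*

*Then (i) and (ii) are equivalent, and both follow from (iii). If $m=2$, all three are equivalent.*

*Proof.* (ii)⇒(i). By (4), $\sqrt\alpha\,\|\gamma(u)-\gamma(u')\|\le\delta_v(u,u')=0$. Lemma 4.5 applies.

(i)⇒(ii). Suppose that $\delta_v(\cdot,u_0)$ is not identically zero, and take a unit vector $x_0\in X$. The map $\gamma(u)=\alpha^{-1/2}\delta_v(u,u_0)\,x_0$ is nonconstant and satisfies (4). Apply Theorem 4.1 in the line $\mathbb Rx_0$, and give $F$ empty values off this line. By Lemma 4.5, the resulting map has no scalarized solution.

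(iii)⇒(ii). Since $v$ is Lipschitz, $\delta_v(u,u')\le C|u-u'|^{1/2}$ for some $C$. Hence $\delta_v$ is continuous. By Fubini's theorem, it is enough to treat pairs $u,u'$ for which $\psi(s)=v(u'+s(u-u'))$ satisfies $\psi''=0$ almost everywhere on $[0,1]$.

For such a pair, $\tau=d\psi'$ is a finite singular measure on $]0,1[$. Divide $[0,1]$ into $n$ equal intervals $J$, and let $q_n=\tau(\operatorname{int}J)/|J|$ on $\operatorname{int}J$. By (3),
$$\delta_v(u,u')\le\sum_J\sqrt{|J|\,\tau(\operatorname{int}J)}=\int_0^1\sqrt{q_n}\,ds .$$
The Lebesgue differentiation theorem gives $q_n\to0$ almost everywhere. The functions $\sqrt{q_n}$ are bounded in $L^2$, and so are uniformly integrable. Hence the last integral tends to $0$.

(ii)⇒(iii) for $m=2$. If (iii) fails, then $Z=\{v''\ge\kappa\}$ has positive measure for some $\kappa>0$. By (3), for $u'<u$ both $\Delta(u,u')$ and $\Delta(u',u)$ are at least $\frac\kappa2|Z\cap[u',u]|^2$. The steps of any chain from $u'$ to $u$ cover $[u',u]$. Therefore
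$$\delta_v(u,u')\ge\sqrt{\kappa/2}\;|Z\cap[u',u]|,$$
which is positive for a sufficiently long interval. □

**Example 4.8.** Every admissible map with a polyhedral upper image has a scalarized solution. The frontier need not contain any segment, however. Let $\omega$ be a primitive of a bounded, continuous, strictly increasing singular function on $\mathbb R$. For small $c>0$, the function $v(u)=c\sum_i\omega(u_i)$ is a strictly convex $C^1$ frontier function that satisfies (iii). For every admissible map with this frontier, a single decision produces the whole upper image.

**Remark 4.9.** Suppose that $F$ is admissible with $\delta_v\equiv0$, and that it is also weakly relaxed $K$-invex and satisfies the standing assumptions of [13]. Then Theorem 4.7 and [13, Theorem 4.5] show that its generalized Minty variational-like inequality has a solution.

## 5. Conclusions

We have characterized the solution sets of closed, proper, relaxed $K$-preinvex problems with $m$ criteria, a positive constant and a kernel that dominates the distance. In every Banach space they are the Lipschitz images of $\mathbb R^{m-1}$, and for bounded problems they are the Lipschitz images of a cube of that dimension. Their $(m-1)$-dimensional measure is controlled by the curvature of the frontier, and the bound is sharp for $C^2$ frontiers in Hilbert spaces of dimension at least $m$.

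Within this class, a frontier guarantees a scalarized solution exactly when $\delta_v$ vanishes. For two criteria this means that its curvature vanishes almost everywhere. For more criteria, we have proved only that this curvature condition is sufficient.
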